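\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\Ent}{\mathrm H}
\newcommand{\bb}{\mathbf b}
\newcommand{\bk}{\mathbf k}
\newcommand{\bx}{\bar\xi}
\newcommand{\wt}[1]{\langle #1\rangle}

\begin{document}
\title[Fast error bounds for inf--sup networks]
{Fast error bounds for inf--sup neural networks for nonlinear high dimensional PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inf--sup neural networks solve a partial differential equation (PDE) by training one network for the solution against another for a Lagrange multiplier. For linear convection--diffusion equations, Chen and Liu bounded the squared error by first powers of two approximation errors, a term of order $m^{-1/2}$ in the number of samples, and the duality gap. We extend this bound to semilinear equations, with squared approximation errors and a sampling term of order $m^{-1}$. For Barron solutions we also remove the approximation errors, which depend on the iterates. With a $\tanh$ network of width $W$ and a single dual neuron, both squared errors are of order $W^{-1}+m^{-1}\log^2m$ plus the gap, in every dimension, and a gap of order $W^{-1}$ is attainable. The key step uses vector balancing to make the min--max value quadratically small. Lower bounds show that the exponents in the solution error cannot be improved with constants polynomial in the dimension.
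\end{abstract}
\maketitle

\section{Introduction}
PDEs in many variables are out of reach of grid-based methods. Neural solvers replace the grid by random samples and the finite element space by a network. An error analysis supports their use in high dimensions only if neither its rates nor its constants bring back the cost of a grid.

The inf--sup networks of Huo and Liu \cite{HL} minimize the boundary mismatch and impose the equation through a Lagrange multiplier, represented by a second network. Chen and Liu \cite{CL} extended the method to time-dependent problems. For linear convection--diffusion equations, their main result \cite[Theorem 6]{CL} bounds the error of a trained pair $(u_n,v_n)$ in the form
\begin{equation}\label{eq:old}
\|u_n-u\|_{L^2}^2+\|v_n\|_{L^2}^2\lesssim
\|e_u\|_{H^{2,1}}+\|e_v\|_{L^2}+m^{-1/2}+I_{\rm bd}+I_{GP}.
\end{equation}
Here $m$ is the number of samples and $I_{GP}$ is the empirical duality gap. The term $I_{\rm bd}$ is the quadrature error of an $H^{1/2}$ boundary norm on a tensor grid, and its estimate requires more than $d/2$ derivatives. The function $e_v$ is the error in approximating the residual of $u_n$ by a dual network, and $e_u$ is the error in approximating the solution with source $f-v_n$ by a primal network. Both targets move with the iterates. The dependence of the constant on the dimension and the diffusion coefficient is not tracked, and nonlinear equations are left open in \cite[Section 7]{CL}.

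In this work we treat nonlinear equations, square the approximation and sampling terms, and dispense with the boundary grid. We then prove an a priori bound with no moving targets. This raises a difficulty that least-squares methods do not have. The inf--sup loss is \emph{linear} in the residual, so the usual approximation rate $W^{-1/2}$ for networks of width $W$ gives only $W^{-1/2}$ for the min--max value, and hence for the squared error. We show that the neurons can be chosen so that the residual is almost orthogonal to all dual networks at once. The min--max value is then of order $W^{-1}$.

\subsection{Related work}
We group the closest results by formulation and technique.

\textbf{Weak-residual formulations.} The splitting into approximation, sampling and gap errors, with simultaneous control of the multiplier, is due to \cite{HL,CL}. For weak adversarial networks \cite{ZBYZ}, Bertoluzza, Burman and He \cite{BBH} proved best approximation results under stability conditions, and Jiao et al.\ \cite{Jiao} obtained the rate $m^{-1/d}$ for elliptic problems. Liu, Osher and Li \cite{LOL} analyzed a preconditioned primal--dual flow. That one neuron can suffice as an adversary was observed for generative models by Zhang et al.\ \cite{Zhang}.

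\textbf{Residual-minimization and Ritz formulations.} Dimension-independent rates for Barron solutions were proved in \cite{LY,LLW}, and fast statistical rates in \cite{LCLYB,XLH}. These results concern minimization problems and do not bound a min--max value. Marwah et al.\ \cite{MLLR} used the algebra structure of Barron spaces for nonlinear PDEs.

\textbf{Stability estimates.} Zeinhofer, Masri and Mardal \cite{ZMM} treat $L^2$ boundary penalties for linear problems, and Cort\'es Castillo, Dahmen and Gopalakrishnan \cite{CDG} give residual estimators for nonlinear elliptic problems. For a one-dimensional reaction--diffusion equation, de Oliveira \cite[Appendix C]{dO} proves an $L^2$ estimate that is uniform in the diffusion coefficient. Our estimate allows convection and any dimension. It uses a classical exponential barrier as an energy weight.

\textbf{Sampling and sparsification.} Approximation by independently sampled neurons goes back to Maurey \cite{Pisier} and Barron \cite{Barron}, and entropy lower bounds appear in \cite{Mak}. Lemma~\ref{lem:sample} is a version of the optimistic rates of Srebro, Sridharan and Tewari \cite{SST}. Halving by low-discrepancy colorings is known from zonotope approximation \cite{Mat}, coresets \cite{PT,DM} and approximate Carath\'eodory theorems \cite{RR}. Lemma~\ref{lem:thin} is a form of the Gram--Schmidt thinning in \cite{CGSDM}. We include proofs of these two lemmas but claim no novelty for them.

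\subsection{Problem Formulation and Inf--Sup Framework}
Let $\Omega\subset\R^d$ be a bounded domain. Put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, $\Gamma=\Sigma\cup(\Omega\times\{0\})$ and $\xi=(x,t)$. We consider
\begin{equation}\label{eq:pde}
\cF[u]:=u_t+\bb\cdot\nabla u-\epsilon\Delta u+G(\xi,u,\nabla u)=f\quad\text{in }Q,
\qquad u=g\quad\text{on }\Gamma .
\end{equation}
Since volumes may be exponentially large or small in $d$, we use averaged norms:
\[
\langle y,z\rangle_Q=\frac1{|Q|}\int_Qyz,\qquad \|z\|_Q^2=\langle z,z\rangle_Q,\qquad
\|z\|_\Gamma^2=\frac1{|\Sigma|}\int_\Sigma z^2+\frac1{|\Omega|}\int_\Omega z(\cdot,0)^2 .
\]
With the residual $r_w=\cF[w]-f$, the Lagrangian is
\begin{equation}\label{eq:L}
\mathcal L(w,q)=\tfrac12\|w-g\|_\Gamma^2+\langle r_w,q\rangle_Q ,
\end{equation}
and $(u,0)$ is a saddle point. Up to normalization, this is the plain $L^2$ loss of \cite[Section 3.2]{CL}.

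\subsection{Theoretical Foundations}
For a class $\mathcal Z$ of functions, let $\Ent(\mathcal Z,\eta)$ be the logarithm of the least number of closed sup-norm balls of radius $\eta$, with Borel centers, that cover $\mathcal Z$. Besides Hoeffding's inequality and symmetrization, we use three published results.

\textbf{Vector balancing} \cite[Theorem 1.3]{BDGL}, a subgaussian form of Banaszczyk's theorem \cite{Ban}. Given $y_1,\dots,y_n$ in the Euclidean unit ball of $\R^N$, a randomized algorithm produces signs $\sigma_i\in\{\pm1\}$ such that
\begin{equation}\label{eq:GS}
\E\exp\Big(\theta\cdot\sum_i\sigma_iy_i\Big)\le\exp(20|\theta|^2)\qquad\text{for all }\theta\in\R^N .
\end{equation}

\textbf{Dudley's inequality} \cite[Theorem 8.1.3]{Ver}. Let $(Z_q)_{q\in\mathcal Z}$ be a centered process with continuous paths and $\E\exp(\lambda(Z_q-Z_{q'}))\le\exp(\lambda^2L^2\|q-q'\|_\infty^2)$ for all real $\lambda$. Then $\E\sup_qZ_q\le CL\int_0^\infty\Ent(\mathcal Z,\eta)^{1/2}d\eta$, with $C$ absolute.

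\textbf{Contraction} \cite[Theorem 4.12]{LT}. Let $\sigma_j$ be independent uniform signs, let $\phi_j$ be $1$-Lipschitz with $\phi_j(0)=0$, and let $S\subset\R^n$ be bounded. Then $\E\sup_{y\in S}|\sum_j\sigma_j\phi_j(y_j)|\le2\,\E\sup_{y\in S}|\sum_j\sigma_jy_j|$.

\subsection{Main Contributions}
\begin{itemize}
\item For semilinear equations and networks of any architecture, Theorem~\ref{thm:general} bounds both errors on a single event that is valid for all iterates. For linear equations with bounded data and a fixed smooth architecture with bounded weights, it replaces the right side of \eqref{eq:old} by
\[
\|e_u\|_{H^{2,1}}^2+\|e_v\|_{L^2}^2+m^{-1}+I_{GP}.
\]
\item Our main result, Theorem~\ref{thm:main}, concerns polynomial nonlinearities and Barron solutions. For a primal $\tanh$ network of width $W$ and one dual neuron, it gives with high probability
\[
\|u_n-u\|_Q^2+\|v_n\|_\infty^2\lesssim\frac dW+\frac{d^2\log^2(2m)}m+I_{GP},
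\]
and some pair has $I_{GP}\lesssim d/W$. For reaction--diffusion equations with constant drift on a cube, the constants are polynomial in $d$ and stay bounded as $\epsilon\to0$.
\item Theorem~\ref{thm:lower} shows that, for the solution error, the rates $W^{-1}$ and $m^{-1}$ and the first power of the gap are optimal among bounds with constants polynomial in $d$.
\end{itemize}
As in \cite{CL}, the gap is a term of the bound. We do not prove that gradient descent--ascent makes it small.

\subsection{Organization of the Paper}
Section~2 lists the assumptions, and Section~3 describes the networks and the empirical loss. Section~4 proves stability and the general error decomposition. Section~5 estimates each component and assembles the main theorem. Section~6 gives the lower bounds, and Section~7 discusses what remains open. Two technical proofs are in the appendices.

\section{Problem Setup and Assumptions}
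\subsection{Standing Assumptions}
Let $\cU\subset C^{2,1}(\overline Q)$ be the primal class and $\cV\subset C(\overline Q)$ the dual class.
\begin{itemize}
\item[(H1)] $\Omega$ is convex or of class $C^2$, $\epsilon>0$, $\bb$ is Lipschitz on $\overline Q$, and $G$ is continuous. We have $f\in L^2(Q)$, and \eqref{eq:pde} has a solution $u\in H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$.
\item[(H2)] There is $\kappa\ge0$ such that, for every $w\in\cU$ and $e=w-u$,
\[
e\,\big(G(\xi,w,\nabla w)-G(\xi,u,\nabla u)\big)\ge-\kappa e^2-\epsilon|\nabla e|^2\quad\text{a.e.\ in }Q .
\]
\end{itemize}

\subsection{Representative PDE Examples}
\begin{itemize}
\item \textbf{Convection--diffusion:} $G=0$ and $\kappa=0$.
\item \textbf{Allen--Cahn:} $G=5w^3-5w$ and $\kappa=5$.
\item \textbf{Reaction--diffusion:} $G=-w^2$ and $\kappa=2M$, if $|u|\le M$ and $|w|\le M$ for $w\in\cU$.
\item \textbf{Viscous Burgers and Hamilton--Jacobi equations:} if $G$ has Lipschitz constants $L_0$ in $w$ and $L_1$ in $\nabla w$ on the relevant range, one may take $\kappa=L_0+L_1^2/(4\epsilon)$.
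\end{itemize}
Thus every equation tested in \cite[Section 6]{CL} is covered when posed with Dirichlet data.

\section{Networks and Empirical Loss}
\subsection{Neural Network Approximation}
Section~4 allows general classes $\cU$ and $\cV$. In Sections~5 and~6 we assume $\overline Q\subset[-1,1]^{d+1}$, which can be arranged by rescaling, and use one hidden layer. Write $\bx=(\xi,1)$, and $\wt\omega=1+|\omega|_1$ for $\omega\in\R^{d+2}$. The classes are
\begin{equation}\label{eq:classes}
\begin{split}
\cU&=\Big\{\sum_{j=1}^Wa_j\tanh(\omega_j\cdot\bx):\ \sum_{j=1}^W|a_j|\wt{\omega_j}^6\le R\Big\},\\
\cV&=\big\{a\tanh(\omega\cdot\bx):\ |a|\wt\omega\le1\big\}.
\end{split}
\end{equation}
For an integer $s\ge0$, define the Barron norm
\[
\|z\|_{\cB^s}=\inf\Big\{\int\wt\omega^sd|\mu|(\omega):\ z(\xi)=\int\tanh(\omega\cdot\bx)\,d\mu(\omega)\text{ on }\overline Q\Big\},
\]
where $\mu$ ranges over finite signed measures. Define $\|z\|_{\cA^s}$ in the same way with $\cos$ in place of $\tanh$. This is a spectral Barron norm. The two scales are compared in Appendix~A.

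\begin{lemma}\label{lem:embed}
We have $\|z\|_{\cA^s}\le C_s\|z\|_{\cB^{s+1}}$ and $\|z\|_{\cB^s}\le C_s\|z\|_{\cA^{s+2}}$, where $C_s$ depends only on $s$.
\end{lemma}

Drawing $\omega$ with law proportional to $\wt\omega^s|\mu|$ represents a Barron function as the mean of a random neuron:
\begin{equation}\label{eq:rep}
\|z\|_{\cB^s}<\lambda\quad\Longrightarrow\quad z=\E\zeta,\quad\text{with }\zeta=a\tanh(\omega\cdot\bx)\text{ and }|a|\wt\omega^s\le\lambda .
\end{equation}
The map $\omega\mapsto\wt\omega^{-1}\tanh(\omega\cdot\bx)$ is $2$-Lipschitz from $\ell^1$ to $C(\overline Q)$, and its value has norm at most $\eta$ when $\wt\omega\ge1/\eta$. A volume argument therefore gives, for the class $\cV$ in \eqref{eq:classes},
\begin{equation}\label{eq:entV}
\Ent(\cV,\eta)\le Cd\log(2/\eta),\qquad0<\eta\le1,
\end{equation}
with $C$ absolute.

\subsection{Sampling and Empirical Loss}
Draw independent uniform samples from each of $Q$, $\Sigma$ and $\Omega\times\{0\}$, and let $m$ be the smallest of the three sample sizes. A subscript $m$ indicates that averages are replaced by sample means. Set
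\[
\hL(w,q)=\tfrac12\|w-g\|_{\Gamma,m}^2+\langle r_w,q\rangle_{Q,m},\qquad J(w)=\sup_{q\in\cV}\hL(w,q).
\]
The duality gap of a pair $(u_n,v_n)\in\cU\times\cV$ is, as in \cite{HL,CL},
\begin{equation}\label{eq:gap}
I_{GP}=I_{GP}(u_n,v_n)=J(u_n)-\inf_{w\in\cU}\hL(w,v_n)\ \ge\ J(u_n)-\inf_{\cU}J\ \ge\ 0 .
\end{equation}
Trained networks depend on the sample, so Monte Carlo estimates for a fixed integrand do not apply to them. Our estimates hold for all pairs simultaneously, and hence for the output of any training algorithm. Throughout, $0<\delta<1$.

\section{Error Analysis}
In this section $C$ denotes an absolute constant.

\subsection{Stability without Linearity}
Let $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. Put $h_0=0$ if $\Omega$ is convex. Otherwise put $h_0=(d-1)/r_0$, where every boundary point is touched by an exterior ball of radius $r_0$. Define
\[
\beta=\|(\bb\cdot\nabla\rho)_+\|_\infty+\epsilon h_0,\qquad K=2\kappa+\|(\operatorname{div}\bb)_+\|_\infty,
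\]
\begin{equation}\label{eq:Cstar}
C_*=\exp(2+KT)\max\Big\{1,\ T^2,\ \big(\beta T+\sqrt{\epsilon T}\big)\frac{|\partial\Omega|}{|\Omega|}\Big\}.
\end{equation}

\begin{lemma}\label{lem:stab}
Under \textup{(H1)--(H2)}, every $w\in\cU$ satisfies
\[
\|w-u\|_Q^2\le C_*\big(\|r_w\|_Q^2+\|w-g\|_\Gamma^2\big).
\]
\end{lemma}
\begin{proof}
We have $\Delta\rho\le h_0$ in $\Omega$ in the sense of distributions. In the convex case $\rho$ is concave. In the other case $\rho(x)=\inf_y(|x-y|-r_0)$, the infimum being over the centers of the exterior balls. Then $\rho-h_0|x|^2/(2d)$ is a continuous infimum of superharmonic functions, and so is superharmonic.

Let $z\ge0$ be Lipschitz on $\overline\Omega$. Test $\Delta\rho\le h_0$ with $z\min(\rho/h,1)$ and let $h\to0$. Since $|\nabla\rho|=1$ a.e.\ and $h^{-1}\int_{\{\rho<h\}}z\to\int_{\partial\Omega}z$, we get
\[
\int_\Omega\nabla\rho\cdot\nabla z\ge-h_0\int_\Omega z-\int_{\partial\Omega}z .
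\]
Let $\lambda>0$ solve $\epsilon\lambda^2-\beta\lambda=1/T$, so that $\epsilon\lambda\le\beta+\sqrt{\epsilon/T}$. Put $E=\exp(-\lambda\rho)$ and $\psi=1-E$. For smooth $e$ we have $\nabla\psi\cdot\nabla(e^2)=\nabla\rho\cdot\nabla(\lambda Ee^2)+\lambda^2Ee^2$, and therefore
\begin{equation}\label{eq:barrier}
\int_\Omega\nabla\psi\cdot\nabla(e^2)\ge(\lambda^2-\lambda h_0)\int_\Omega Ee^2-\lambda\int_{\partial\Omega}e^2 .
\end{equation}
By density this holds for all $e\in H^1(\Omega)$.

Now let $e=w-u$ and $Y(t)=\int_\Omega\psi e^2$. Multiply $\cF[w]-\cF[u]=r_w$ by $2\psi e$, which vanishes on $\partial\Omega$, and integrate over $\Omega$. The diffusion term gives $2\epsilon\int\psi|\nabla e|^2+\epsilon\int\nabla\psi\cdot\nabla(e^2)$. The convection term gives $-\int(\psi\operatorname{div}\bb+\lambda E\,\bb\cdot\nabla\rho)e^2$. By (H2), the nonlinear term is at least $-2\kappa Y-2\epsilon\int\psi|\nabla e|^2$. The right side is at most $Y/T+T\int r_w^2$. Using \eqref{eq:barrier} and the choice of $\lambda$, we find for a.e.\ $t$ that
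\[
Y'+\frac1T\int_\Omega Ee^2\le\Big(K+\frac1T\Big)Y+T\int_\Omega r_w^2+\epsilon\lambda\int_{\partial\Omega}e^2 .
\]
Add $Y/T$ to both sides and use $\psi+E=1$. Multiplying by $\exp(-(K+2/T)t)$ and integrating gives
\[
\frac1T\int_Qe^2\le\exp(2+KT)\Big(\int_\Omega e(\cdot,0)^2+T\int_Qr_w^2+\epsilon\lambda\int_\Sigma e^2\Big).
\]
Division by $|\Omega|$ completes the proof.
\end{proof}

For the test problem of \cite[Section 6.1]{CL}, where $\Omega=(0,2\pi)^d$, $T=1$, $\bb=(1,\dots,1)$ and $\epsilon=10^{-4}$, we get $C_*=\exp(2)\max\{1,1.01\,d/\pi\}$. This is less than $12$ when $d=5$.

\subsection{Uniform Sampling Estimates}
For $M>0$ and a nonincreasing function $\Ent\ge0$, let
\[
S_m(\Ent,M,\delta)=\inf_{0<\alpha\le M}\Big\{\alpha^2+\frac1m\int_\alpha^M\eta\,\Ent(\eta)\,d\eta\Big\}+\frac{M^2\log(2/\delta)}m .
\]

\begin{lemma}\label{lem:sample}
Let $\mathcal Z$ be a class of Borel functions bounded by $M$, with $\Ent(\mathcal Z,\cdot)\le\Ent$. Let $P_m$ be the empirical measure of $m$ independent samples from $P$. With probability at least $1-\delta$, all $z\in\mathcal Z$ satisfy
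\[
Pz^2\le C(P_mz^2+S_m)\qquad\text{and}\qquad P_mz^2\le C(Pz^2+S_m).
\]
\end{lemma}
\begin{proof}
Fix $\alpha$ attaining the infimum up to $M^2/m$. We may assume $2\alpha\le M$, as otherwise $z^2\le4\alpha^2$. Let $\eta_j=2^{-j}M$ for $0\le j\le j_0$, where $2\alpha\le\eta_{j_0}<4\alpha$.

For any Borel set $B$ we have $\E\exp(mP_mB)\le\exp(2mPB)$ and $\E\exp(-mP_mB)\le\exp(-mPB/2)$. Let $(P',P'')$ be either ordering of $(P,P_m)$. By Markov's inequality, $P'B\le2P''B+2x/m$ except with probability $\exp(-x)$. Apply this with $x_j=\Ent(\eta_j)+\log(2^{j+2}/\delta)$ to the sets $B=\{|z'|>2\eta_j\}$, where $z'$ runs through a minimal $\eta_j$-net. The total failure probability is at most $\delta$.

If $\|z-z'\|_\infty\le\eta_j$, then $\{|z|>3\eta_j\}\subset B\subset\{|z|>\eta_j\}$. So on the good event
\[
P'(|z|>3\eta_j)\le2P''(|z|>\eta_j)+2x_j/m\qquad(z\in\mathcal Z,\ 0\le j\le j_0).
\]
Pointwise, $z^2\le9\eta_{j_0}^2+36\sum_j\eta_j^2\mathbf 1_{\{|z|>3\eta_j\}}$ and $\sum_j\eta_j^2\mathbf 1_{\{|z|>\eta_j\}}\le\frac43z^2$. Hence
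\[
P'z^2\le144\alpha^2+96P''z^2+\frac{72}m\sum_j\eta_j^2x_j .
\]
Since $\eta_j^2\Ent(\eta_j)\le\frac83\int_{\eta_j/2}^{\eta_j}\eta\Ent(\eta)\,d\eta$, the first and last terms are at most $CS_m$.
\end{proof}

\subsection{Error Estimation}
Suppose that $|w|\le M$ and $|\cF[w]|+|q|\le M$ for all $w\in\cU$ and $q\in\cV$. Put $\Ent(\eta)=\Ent(\cU,\eta)+\Ent(\cF[\cU],\eta)+\Ent(\cV,\eta)$, and define
\begin{align*}
I_{NN}&=\inf_{q\in\cV}\|r_{u_n}-q\|_Q^2+\inf_{w\in\cU}\big(\|r_w+v_n\|_Q^2+\|w-g\|_\Gamma^2\big),\\
I_{MC}&=S_m(\Ent,M,\delta).
\end{align*}

\begin{theorem}\label{thm:general}
Assume \textup{(H1)--(H2)}. Let $\chi=1$ if $|f|,|g|\le M$, and $\chi=1/\delta$ otherwise. With probability at least $1-\delta$, every pair $(u_n,v_n)\in\cU\times\cV$ satisfies
\[
C_*^{-1}\|u_n-u\|_Q^2+\|v_n\|_Q^2\le C\,(\chi I_{NN}+I_{MC}+I_{GP}).
\]
\end{theorem}
\begin{proof}
For any $w\in\cU$ and $q\in\cV$ we have $\hL(u_n,q)-\hL(w,v_n)\le I_{GP}$. Apply the inequality $2\langle y,z\rangle\ge\|y\|^2-\|y-z\|^2$ with $(y,z)=(r_{u_n},q)$ and with $(y,z)=(v_n,-r_w)$. This yields
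\begin{multline}\label{eq:emp}
\|u_n-g\|_{\Gamma,m}^2+\|r_{u_n}\|_{Q,m}^2+\|v_n\|_{Q,m}^2\\
\le2I_{GP}+\|r_{u_n}-q\|_{Q,m}^2+\|r_w+v_n\|_{Q,m}^2+\|w-g\|_{\Gamma,m}^2 .
\end{multline}
It remains to pass to the continuous norms. Six classes of functions $z$ occur: $r_w$, $r_w+q$, $r_w-q$ and $q$ on $Q$, and $w-g$ on each part of $\Gamma$. For each class, the functions $\frac12\min(|z|,2M)$ are bounded by $M$ and have entropy at most $\Ent$. Apply Lemma~\ref{lem:sample} to them with $\delta/8$.

Let $f^\sharp=(|f|-M)_+$ and $g^\sharp=(|g|-M)_+$. The truncation lowers $|z|$ by at most $f^\sharp$ on $Q$ and by at most $g^\sharp$ on $\Gamma$. Since $f^\sharp\le|r_w+v_n|$ and $g^\sharp\le|w-g|$, the deterministic number $\tau=\|f^\sharp\|_Q^2+\|g^\sharp\|_\Gamma^2$ is at most $I_{NN}$ for every pair. Its empirical version is at most $4\tau/\delta$ with probability at least $1-\delta/4$, and both vanish if $|f|,|g|\le M$.

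Thus, with probability at least $1-\delta$, each squared norm in \eqref{eq:emp} and its continuous version bound each other, up to a factor $C$ and an added term $C(I_{MC}+\chi I_{NN})$. Take the infimum over $w$ and $q$, and apply Lemma~\ref{lem:stab}.
\end{proof}

\textbf{Remark.} Suppose $G$ is locally Lipschitz. For $\tanh$ networks of any depth with $p$ parameters in a bounded set, $\Ent(\eta)\le2p\log(L/\eta)$ on $(0,M]$ for some $L\ge3M$. Then
\[
I_{MC}\le M^2\,\frac{2p\log(L/M)+\log(2/\delta)}m .
\]
If $G=0$, let $\tilde u$ solve \eqref{eq:pde} with source $f-v_n$. Then $r_w+v_n=\cF[w-\tilde u]$, and the trace theorem gives $I_{NN}\lesssim\|e_v\|_{L^2}^2+\|e_u\|_{H^{2,1}}^2$ in the notation of \eqref{eq:old}. Other fixed positive weights in \eqref{eq:L}, such as the volumes used in \cite{CL}, change only the constant.

\section{Error Bounds}
From now on $\cU$ and $\cV$ are given by \eqref{eq:classes}. We add the following assumption.
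\begin{itemize}
\item[(H3)] $\overline Q\subset[-1,1]^{d+1}$, $\|u\|_{\cB^6}<R-1$, and $G=\sum_{j+|\gamma|\le k}c_{j\gamma}(\xi)\,w^j(\nabla w)^\gamma$. The numbers $\epsilon$, $\|b_i\|_{\cA^3}$ and $\|c_{j\gamma}\|_{\cA^3}$ are all at most $A$, where $A\ge1$.
\end{itemize}
In this section, $C$ is bounded by a polynomial in $A$ and $R$ that depends only on $k$. In particular it does not depend on $d$, $\epsilon$, $W$ or $m$.

If $\|w\|_{\cB^6}\le R$, then $|w|+|\nabla w|_1\le R$. On this $\ell^1$ ball, each first or second partial derivative of $G$ in $(w,\nabla w)$ is at most $Ak^2(1+R)^k$ in modulus, by comparison with the multinomial expansion. So (H2) holds for some $\kappa$, and $\kappa\le C$ if $G$ does not depend on $\nabla w$. Let $\cF'_{\tilde u}$ be the linearization of $\cF$ at $\tilde u$. If $\|w\|_{\cB^6},\|\tilde u\|_{\cB^6}\le R$ and $e=w-\tilde u$, the same bounds give, pointwise,
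\begin{equation}\label{eq:taylor}
|\cF'_{\tilde u}z|\le C\|z\|_{\cB^6},\qquad
\big|\cF[w]-\cF[\tilde u]-\cF'_{\tilde u}e\big|\le C(|e|+|\nabla e|_1)^2 .
\end{equation}

\subsection{Testing the Residual}
We first show that a single dual neuron detects the residual, although it need not approximate it.

\begin{lemma}\label{lem:test}
Every $w\in\cU$ satisfies $\|r_w\|_{\cB^1}+\|w-u\|_{\cB^1}<C$. Moreover, for every sample,
\[
\|r_w\|_{Q,m}^2+\|w-g\|_{\Gamma,m}^2\le CJ(w).
\]
\end{lemma}
\begin{proof}
The product formula for cosines and the inequality $\wt{\omega\pm\omega'}\le\wt\omega\wt{\omega'}$ give $\|yz\|_{\cA^3}\le\|y\|_{\cA^3}\|z\|_{\cA^3}$. Differentiating a cosine neuron in $\xi_i$ multiplies it by $\omega_i$ and shifts its bias by $\pi/2$. Together with Lemma~\ref{lem:embed}, this gives
\[
\|w\|_{\cA^3}+\|w_t\|_{\cA^3}+\sum_{i=1}^d\|\partial_iw\|_{\cA^3}+\|\Delta w\|_{\cA^3}\le C\|w\|_{\cA^5}\le C .
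\]
Also $\|G(\cdot,w,\nabla w)\|_{\cA^3}\le A(1+\|w\|_{\cA^3}+\sum_i\|\partial_iw\|_{\cA^3})^k$. Hence $\|\cF[w]\|_{\cB^1}\le C\|\cF[w]\|_{\cA^3}\le C$. The same holds for $f=\cF[u]$, and the first claim follows.

By \eqref{eq:rep}, $r_w=C\,\E\zeta$ for a random $\zeta\in\cV$. Therefore
\[
\|r_w\|_{Q,m}^2=C\,\E\langle r_w,\zeta\rangle_{Q,m}\le C\sup_{q\in\cV}\langle r_w,q\rangle_{Q,m},
\]
which gives the second claim.
\end{proof}

\subsection{The Approximation Error}
We next bound the min--max value $\inf_\cU J$. With $W$ independently sampled neurons, the pairing of the residual with a fixed test function typically fluctuates by $W^{-1/2}$. The following selection reduces all such fluctuations to $W^{-1}$ and keeps the usual bound on the norm. We need the first property for the linearized residual, and the second for the boundary term and the nonlinear remainder.

\begin{lemma}\label{lem:thin}
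Let $X$ be a random vector in the Euclidean unit ball of $\R^N$. From finitely many independent copies of $X$ one can randomly select $X_1,\dots,X_W$ so that $Y=W^{-1}\sum_jX_j-\E X$ satisfies
\[
\E\exp(\theta\cdot Y)\le\exp(28|\theta|^2/W^2)\quad(\theta\in\R^N),\qquad\E|Y|^2\le81/W .
\]
\end{lemma}
\begin{proof}
Start with $n_0=2^lW\ge W^2$ copies. Their centered mean $Y_0$ has $\E|Y_0|^2\le1/n_0$, and $\E\exp(\theta\cdot Y_0)\le\exp(|\theta|^2/(2n_0))$ by Hoeffding's lemma.

Given $2n$ remaining vectors, apply \eqref{eq:GS} to $y_i=(X_{2i-1}-X_{2i})/2$, $i\le n$. Keep $X_{2i-1}$ if $\sigma_i=1$, and $X_{2i}$ otherwise. The mean changes by $D_n=n^{-1}\sum_i\sigma_iy_i$. Conditionally on the past, $\E\exp(\theta\cdot D_n)\le\exp(20|\theta|^2/n^2)$. Expanding at $\theta=0$ shows that $D_n$ has conditional mean zero and conditional covariance at most $40n^{-2}I$. Since $D_n$ lies in the span of $y_1,\dots,y_n$, it follows that $\E|D_n|^2\le40/n$.

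Perform this step for $n=n_0/2,\dots,2W,W$. Then $Y=Y_0+\sum_nD_n$ is a sum of martingale differences. Both claims follow from $\sum_nn^{-2}\le\frac43W^{-2}$ and $\sum_nn^{-1}\le2/W$.
\end{proof}

\begin{lemma}\label{lem:approx}
For every sample and every $\tilde u$ with $\|\tilde u\|_{\cB^6}<R$, there is $w\in\cU$ such that
\[
\|w-\tilde u\|_{\Gamma,m}^2+\sup_{q\in\cV}\big\langle\cF[w]-\cF[\tilde u],q\big\rangle_{Q,m}\le\frac{Cd}W .
\]
In particular, some $w_*\in\cU$ has $J(w_*)\le Cd/W$.
\end{lemma}
\begin{proof}
The sample is fixed, and expectations refer to the choice of neurons. Let $\Phi z$ be the vector of sampled values of $\cF'_{\tilde u}z$, $z$ and $\nabla z$ in $Q$ and of $z$ on $\Gamma$, scaled so that
\[
|\Phi z|^2=\|\cF'_{\tilde u}z\|_{Q,m}^2+\|z\|_{Q,m}^2+\sum_{i=1}^d\|\partial_iz\|_{Q,m}^2+\|z\|_{\Gamma,m}^2 .
\]
The map $\Phi$ is linear. Write $\tilde u=\E\zeta$ as in \eqref{eq:rep}, with $s=6$ and $\lambda=R$. Then $|\Phi\zeta|\le C$ by \eqref{eq:taylor}, and $\E\Phi\zeta=\Phi\tilde u$. Apply Lemma~\ref{lem:thin} to $X=\Phi\zeta/C$, and let $w$ be the mean of the $W$ selected neurons. Then $w\in\cU$, and $e=w-\tilde u$ satisfies
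\[
\E\exp(\theta\cdot\Phi e)\le\exp(C|\theta|^2/W^2),\qquad\E|\Phi e|^2\le C/W .
\]
Put $Z_q=\langle\cF'_{\tilde u}e,q\rangle_{Q,m}$. This process is centered, and $Z_q-Z_{q'}=\theta\cdot\Phi e$ for a deterministic $\theta$ with $|\theta|=\|q-q'\|_{Q,m}\le\|q-q'\|_\infty$. Dudley's inequality and \eqref{eq:entV} give
\[
\E\sup_{q\in\cV}Z_q\le\frac CW\int_0^1\sqrt{d\log(2/\eta)}\,d\eta\le\frac{C\sqrt d}W .
\]
Now use \eqref{eq:taylor}, $|q|\le1$ and $(|e|+|\nabla e|_1)^2\le(d+1)(e^2+|\nabla e|^2)$. The left side of the asserted inequality is at most $\sup_qZ_q+Cd\,|\Phi e|^2$. Its expectation is at most $Cd/W$, so some realization satisfies the bound. The last claim is the case $\tilde u=u$.
\end{proof}

\subsection{The Sampling Error}
Counting parameters would give a sampling error that grows with $W$. The norm bound of Lemma~\ref{lem:test} avoids this. Put
\[
\varepsilon_m=\frac{d^2\log^2(2m)+\log(2/\delta)}m .
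\]

\begin{lemma}\label{lem:cert}
With probability at least $1-\delta/2$, every $w\in\cU$ satisfies
\[
\|r_w\|_Q^2+\|w-g\|_\Gamma^2\le C\,(J(w)+\varepsilon_m).
\]
\end{lemma}
\begin{proof}
Let $\mathcal Z=\{z:\|z\|_{\cB^1}<1\}$. Write $z\in\mathcal Z$ as $\E\zeta$ with $\zeta\in\cV$, and take independent copies $\zeta_j=a_j\tanh(\omega_j\cdot\bx)$. Each $\zeta_j$ is a $1$-Lipschitz function of $a_j\omega_j\cdot\bx$ that vanishes at zero. Symmetrization and contraction give
\[
\E\Big\|\frac1n\sum_{j=1}^n\zeta_j-z\Big\|_\infty\le\frac4n\,\E\Big|\sum_{j=1}^n\sigma_ja_j\omega_j\Big|_1\le4\sqrt{\frac{d+2}n}.
\]
Choose $n=\lceil64(d+2)/\eta^2\rceil$ and replace each $\zeta_j$ by a point of an $\eta/2$-net of $\cV$. By \eqref{eq:entV},
\[
\Ent(\mathcal Z,\eta)\le Cd^2\eta^{-2}\log(2/\eta),\qquad0<\eta\le1 .
\]
With $M=1$ and $\alpha=m^{-1/2}$ we obtain $S_m\le C\varepsilon_m$. Apply Lemma~\ref{lem:sample} to $\mathcal Z$, with $\delta/6$, on each of the three sampled sets. By Lemma~\ref{lem:test}, both $r_w/C$ and $(w-u)/C$ lie in $\mathcal Z$, and $\|r_w\|_{Q,m}^2+\|w-g\|_{\Gamma,m}^2\le CJ(w)$. The claim follows.
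\end{proof}

\subsection{The Multiplier}
A $\tanh$ neuron has the sign of its affine argument. We can therefore replace the moving target of \cite{CL} by $d+2$ fixed functions. Let
\[
\nu=\min_{|\omega|_1=1}\|\omega\cdot\bx\|_Q^2\in(0,1].
\]

\begin{lemma}\label{lem:Lambda}
There are $\Lambda\in[1,\infty)$ and functions $z_1,\dots,z_{d+2}$, depending only on $Q$, $\cF$ and $u$, such that
\[
\|z_i\|_{\cB^6}\le\Lambda,\qquad\|\cF'_uz_i-\bx_i\|_Q\le\nu/8 .
\]
If $\bb$ is constant and $G$ does not depend on $\nabla w$, one can take $\Lambda\le C'(d/\nu)^9$, where $C'$ depends only on $A$, $R$ and $k$. If moreover $G=0$, one can take $\Lambda\le C$.
\end{lemma}
The proof is in Appendix~B.

\begin{lemma}\label{lem:dual}
With probability at least $1-\delta/2$, every pair $(u_n,v_n)\in\cU\times\cV$ satisfies
\[
\|v_n\|_\infty^2\le C(\Lambda/\nu)^2\,(d/W+\varepsilon_m+I_{GP}).
\]
\end{lemma}
\begin{proof}
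Since $|v_n|\le1$, we may assume $m\ge C(\Lambda/\nu)^2\log(2d/\delta)$ with $C$ large. By \eqref{eq:taylor}, $|\cF'_uz_i-\bx_i|\le C\Lambda$. Hoeffding's inequality then shows that, with probability at least $1-\delta/2$, for all $i$ and $j$,
\begin{equation}\label{eq:event}
\big|\langle\bx_i,\bx_j\rangle_{Q,m}-\langle\bx_i,\bx_j\rangle_Q\big|\le\nu/2,\qquad
\big\langle|\cF'_uz_i-\bx_i|,1\big\rangle_{Q,m}\le\nu/4 .
\end{equation}
As $\tanh$ is odd, we can write $v_n=a\tanh(L\ell)$ with $a,L\ge0$, $\ell=\omega\cdot\bx$ and $|\omega|_1=1$. Let $\bar a=a\tanh L$. Since $|\ell|\le1$, we have $|v_n|\le\bar a$, and we may take $\bar a\le1$. Concavity of $\tanh$ on $[0,\infty)$ gives $\ell v_n\ge\bar a\ell^2$. For $z=\sum_i\omega_iz_i$ we have $\|z\|_{\cB^6}\le\Lambda$ and, by \eqref{eq:event},
\[
\langle\cF'_uz,v_n\rangle_{Q,m}\ge\bar a\|\ell\|_{Q,m}^2-\bar a\nu/4\ge\bar a\nu/4 .
\]
For $0\le\lambda\le1/\Lambda$, the function $\tilde u=u-\lambda z$ has $\|\tilde u\|_{\cB^6}<R$. Let $w$ be the network given by Lemma~\ref{lem:approx} for $\tilde u$. By \eqref{eq:taylor},
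\[
\hL(w,v_n)\le\frac{Cd}W+\lambda^2\|z\|_{\Gamma,m}^2+\langle\cF[\tilde u]-\cF[u],v_n\rangle_{Q,m}
\le\frac{Cd}W-\frac{\lambda\bar a\nu}4+C_1\lambda^2\Lambda^2,
\]
where $1\le C_1\le C$. The choice $\lambda=\bar a\nu/(8C_1\Lambda^2)$ is admissible. Since $J(u_n)\ge0$, it gives
\[
I_{GP}\ge-\hL(w,v_n)\ge\frac{\bar a^2\nu^2}{64C_1\Lambda^2}-\frac{Cd}W .\qedhere
\]
\end{proof}

Combining these estimates gives the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)} and \textup{(H3)}, and let $\cU$ and $\cV$ be the classes \eqref{eq:classes}. For all $W,m\ge1$, with probability at least $1-\delta$, every pair $(u_n,v_n)\in\cU\times\cV$ satisfies
\begin{equation}\label{eq:main}
\|u_n-u\|_Q^2\le CC_*\,\mathcal E,\qquad\|v_n\|_\infty^2\le C(\Lambda/\nu)^2\,\mathcal E,
\end{equation}
where
\[
\mathcal E=\frac dW+\frac{d^2\log^2(2m)+\log(2/\delta)}m+I_{GP}(u_n,v_n).
\]
Here $C_*$ is given by \eqref{eq:Cstar}, $\Lambda$ by Lemma~\ref{lem:Lambda}, and $C$ is at most a polynomial in $A$ and $R$ depending only on $k$. Moreover, for every sample there is a pair in $\cU\times\cV$ with $I_{GP}\le Cd/W$.
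\end{theorem}
\begin{proof}
By \eqref{eq:gap} and Lemma~\ref{lem:approx}, $J(u_n)\le I_{GP}+Cd/W$. Lemmas~\ref{lem:cert} and~\ref{lem:stab} now give the first inequality, and Lemma~\ref{lem:dual} is the second. Finally $\hL(\cdot,0)\ge0$, so $I_{GP}(w_*,0)\le J(w_*)\le Cd/W$.
\end{proof}

\textbf{Remark 1.} Let $Q=(-1,1)^d\times(0,1)$, let $\bb$ be constant, and let $G=G(\xi,w)$. Then $\beta\le A$, $K\le C$, $|\partial\Omega|/|\Omega|=d$, and $\nu\ge c/d$ with $c$ absolute. For fixed $A$, $R$ and $k$ we get $C_*=O(d)$, and $\Lambda/\nu$ is polynomial in $d$, uniformly in $0<\epsilon\le A$. For gradient-dependent $G$ the rates are the same, but $C_*$ can grow exponentially in $L_1^2T/\epsilon$, and we prove only that $\Lambda$ is finite.

\textbf{Remark 2.} The first inequality in \eqref{eq:main} holds with $I_{GP}$ replaced by the smaller quantity $J(u_n)-\inf_\cU J$. It also holds for dual networks of any width with $\sum_j|a_j|\wt{\omega_j}\le1$, because these lie in the convex hull of $\cV$ and give the same $J$.

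\textbf{Remark 3.} Lemmas~\ref{lem:stab} and~\ref{lem:cert} give the a posteriori bound $\|u_n-u\|_Q^2\le CC_*(J(u_n)+\varepsilon_m)$. Evaluating $J(u_n)$ requires a maximization over one neuron and no minimization over the primal class.

\section{Lower Bounds}
We take $\cF=\partial_t-\Delta$, $Q=(-1,1)^d\times(0,1)$ and $R=3$. We call $u$ admissible if $\|u\|_{\cB^6}\le1$. Its data are $f=\cF[u]$ and $g=u|_\Gamma$, and Theorem~\ref{thm:main} applies with $C_*=\exp(2)\,d$. All constants in this section are absolute.

\begin{theorem}\label{thm:lower}
There are $c>0$ and $d_0$ such that the following hold for $d\ge d_0$.
\begin{enumerate}
\item If $W\le2^{d/2}$, some admissible $u$ satisfies $\|w-u\|_Q^2\ge c\,d^{-34}/W$ for all $w\in\cU$.
\item Let the three sample sizes equal $m\le2^{d/2}$. For every estimator $\hat u$ based on the sample points and the values of $f$ and $g$ there, some admissible $u$ satisfies $\E\|\hat u-u\|_Q^2\ge c\,d^{-32}/m$.
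\item Let $u=0$. There is a network $w$, belonging to $\cU$ for all large $W$, such that $\|w-u\|_Q^2\ge c\,d^{-32}2^{-d}$ and, almost surely for all large $m$, $I_{GP}(w,0)\le c^{-1}2^{-d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\bk\in\{0,1\}^d\setminus\{0\}$ let $\varphi_\bk=\cos(\pi d\,\bk\cdot x)$. These functions are orthogonal, with $\|\varphi_\bk\|_Q^2=1/2$. By Lemma~\ref{lem:embed}, $\|\varphi_\bk\|_{\cB^6}\le D:=C_0d^{16}$, where $C_0\ge1$. Sums below run over a fixed set of $N<2^d$ such indices.

(1) By the Varshamov--Gilbert bound, there are at least $\exp(N/8)$ sign vectors $\sigma$ at mutual Hamming distance at least $N/4$. The functions $(DN)^{-1}\sum\sigma_\bk\varphi_\bk$ are admissible. Their mutual distances exceed $4\eta$, where $\eta=1/(6D\sqrt N)$. Each $w\in\cU$ is three times a sum of $W$ elements of $\cV$, so \eqref{eq:entV} gives
\[
\Ent(\cU,\eta)\le CWd\log(6W/\eta)\le C_2Wd^2 .
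\]
Take $N=\lfloor8C_2Wd^2\rfloor+1$, which is less than $2^d$ for large $d$. If all these functions were within $\eta$ of $\cU$, two of them would be within $2\eta$ of the same net point, which is impossible. So one of them has squared distance at least $\eta^2\ge c\,d^{-34}/W$ from $\cU$.

(2) Let $N=6m$, and let $a$ be uniform on the sphere of radius $N^{-1/2}$ in $\R^N$. Then $u_a=D^{-1}\sum a_\bk\varphi_\bk$ is admissible. Fix the sample points. The observations are $3m$ linear functionals of $a$. Let $\Pi$ be the orthogonal projection onto their common kernel, which has dimension at least $N/2$. The vector $a'=a-2\Pi a$ has the same law as $a$ and gives the same observations. Hence
\[
\E\|\hat u-u_a\|_Q^2\ge\tfrac14\E\|u_a-u_{a'}\|_Q^2=\frac{\E|\Pi a|^2}{2D^2}\ge\frac1{4D^2N}.
\]
Average over the sample points, and then choose $a$.

(3) Let $N=2^d-1$ and $z=(DN)^{-1}\sum\varphi_\bk$. Then $\|z\|_{\cB^6}\le1$ and $\|z\|_Q^2=1/(2D^2N)$. On a face of the cube, the $\varphi_\bk$ fall into mutually orthogonal groups of at most two, so $\|z\|_\Gamma^2\le3/N$. Write $\operatorname{sinc}y=\sin(y)/y$. For every $\omega$,
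\[
\sum_\bk\big|\langle\varphi_\bk,\cos(\omega\cdot\bx)\rangle_Q\big|
\le\frac12\sum_\pm\prod_{i=1}^d\big(|\operatorname{sinc}\omega_i|+|\operatorname{sinc}(\omega_i\pm\pi d)|\big)
\le\Big(1+\frac2{\pi d}\Big)^d\le2,
\]
because in each factor one argument has modulus at least $\pi d/2$. We have $\cF[\varphi_\bk]=\pi^2d^2|\bk|^2\varphi_\bk$, and $\|q\|_{\cA^0}\le C$ for $q\in\cV$ by Lemma~\ref{lem:embed}. It follows that
\[
\sup_{q\in\cV}\mathcal L(z,q)\le\frac3{2N}+\frac{Cd^3}{DN}\le\frac CN .
\]
By \eqref{eq:rep}, means of independent neurons approximate $z$ in the norm $\|\cdot\|_Q+\|\cF[\cdot]\|_Q+\|\cdot\|_\Gamma$. So for large $W$ some $w\in\cU$ has $\|w\|_Q^2\ge1/(4D^2N)$ and $\sup_q\mathcal L(w,q)\le C/N$. Since $\cV$ is totally bounded in the sup norm, the law of large numbers gives $J(w)\to\sup_q\mathcal L(w,q)$ almost surely. Finally, $I_{GP}(w,0)\le J(w)$.
\end{proof}

Take $W$ or $m$ of order $2^{d/2}$ and let $d\to\infty$. Parts (1) and (2) then exclude rates $W^{-a}$ and $m^{-a}$ with $a>1$ and constants polynomial in $d$, however the networks are trained. Part (3) likewise excludes replacing $I_{GP}$ by $I_{GP}^{\,a}$. These statements do not exclude faster rates in a fixed dimension, and we have not optimized the powers of $d$ or the logarithm.

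\section{Discussion and Outlook}
The error decomposition for inf--sup networks does not need a linear equation or a fractional boundary norm. For Barron solutions, the squared errors of the solution and the multiplier are of order $W^{-1}+m^{-1}+I_{GP}$, up to logarithms. Vector balancing compensates for the loss being linear in the residual, and one dual neuron is enough.

Several questions remain. We show that small gaps exist, but not that a particular algorithm finds them, and even the maximization over one neuron is nonconcave. Theorem~\ref{thm:main} assumes Barron regularity of $u$, and its uniformity in $\epsilon$ is useful only while $\|u\|_{\cB^6}$ stays bounded, which rules out sharp layers. The index $6$ is unlikely to be minimal. Finally, our a priori multiplier estimate uses the sign structure of one neuron. For wider dual networks, the multiplier is controlled only through Theorem~\ref{thm:general}.

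\appendix
\section{Proof of Lemma~\ref{lem:embed}}
\begin{proof}
It suffices to treat one neuron, because the representations below depend measurably on $\omega$ and can be integrated against $\mu$. Fix a real $\chi_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Put $L=\wt\omega$ and $y=\omega\cdot\bx/L\in[-1,1]$. The neuron equals $\phi(y)$, where $\phi(y)=\chi_0(y)\tanh(Ly)$ or $\phi(y)=\chi_0(y)\cos(Ly)$. In both cases $\|\phi\|_{H^n(\R)}\le C_nL^n$.

For the first inequality, Fourier inversion gives
\[
\phi(y)=\frac1{2\pi}\int|\hat\phi(\theta)|\cos\big(\theta y+\arg\hat\phi(\theta)\big)\,d\theta .
\]
As a neuron in $\bx$, this cosine has weight $\wt\cdot$ at most $1+\pi+|\theta|$. By the Cauchy--Schwarz inequality,
\[
\int(1+\pi+|\theta|)^s|\hat\phi(\theta)|\,d\theta\le C_s\|\phi\|_{H^{s+1}}\le C_sL^{s+1}.
\]

For the second inequality, let $\vartheta=\frac12\tanh'$. Its transform $\hat\vartheta(\theta)=(\pi\theta/2)/\sinh(\pi\theta/2)$ is smooth and positive. Take a standard smooth even dyadic partition $1=\sum_{j\ge0}p_j$, with $p_0$ supported in $|\theta|\le2$ and $p_j$ in $2^{j-1}\le|\theta|\le2^{j+1}$. Define real Schwartz functions $h_j$ by
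\[
\hat h_j(\theta)=\frac{i\theta\,p_j(\theta)}{\hat\vartheta(2^{-j}\theta)}\,\hat\phi(\theta).
\]
Each $h_j$ is the derivative of a Schwartz function. Integration by parts shows that $\frac12\tanh(2^j\cdot)*h_j$ has Fourier transform $p_j\hat\phi$. Hence
\[
\phi(y)=\frac12\sum_{j\ge0}\int\tanh\big(2^j(y-y')\big)h_j(y')\,dy' .
\]
The neuron in this integral has weight at most $2^{j+1}(1+|y'|)$. The multiplier defining $\hat h_j$ and its first $s+1$ derivatives are bounded by $C_s2^j$. Since $\phi$ is supported in $(-2,2)$, the $L^2$ norms of $\hat\phi$ and its first $s+1$ derivatives on $\operatorname{supp}p_j$ are at most $C_s2^{-j(s+2)}\|\phi\|_{H^{s+2}}$. Therefore
\[
\sum_j2^{js}\int(1+|y'|)^s|h_j(y')|\,dy'\le C_s\sum_j2^{js}\|\hat h_j\|_{H^{s+1}}\le C_s\sum_j2^{-j}L^{s+2},
\]
which proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:Lambda}}
\begin{proof}
The operator $\cF'_u$ is $\partial_t-\epsilon\Delta$ plus lower-order terms with bounded coefficients. Extend these coefficients by zero to $B\times(0,T)$, where $B$ is a ball containing $\overline\Omega$. The equation $\cF'_uz=\bx_i$ with zero initial and boundary data has an energy solution there. The lower-order terms are then in $L^2$, so the solution lies in $H^{2,1}$ by regularity for the heat equation. Approximate it in $H^{2,1}$ by a function $z_i\in C_c^\infty(\R^{d+1})$. Fourier inversion gives $\|z_i\|_{\cA^8}<\infty$, and Lemma~\ref{lem:embed} proves the first claim.

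If $G=0$ and $\bb$ is constant, $\cF'_u$ maps $tx_i-b_it^2/2$, $t^2/2$ and $t$ to $x_i$, $t$ and $1$, respectively. Each coordinate function has $\cA^8$ norm at most an absolute constant, as one sees by cutting it off in its single variable. Since $\cA^8$ is an algebra, $\Lambda\le C$.

Now let $\bb$ be constant and $G=G(\xi,w)$. Then $\cF'_u=\partial_t+\bb\cdot\nabla-\epsilon\Delta+c$, where $c=\partial_wG(\cdot,u)$. Both $c$ and $y=\bx_i$ have $\cA^1$ norm at most $C$. Extend them to $\R^{d+1}$ by their cosine representations. The extensions are $C$-Lipschitz for the norm $|\cdot|_\infty$.

Let $\mathcal M$ be the Banach algebra of Fourier transforms of finite measures on $\R^d$, with the total variation norm. The maps $t\mapsto c(\cdot,t)$ and $t\mapsto y(\cdot,t)$ are continuous into $\mathcal M$, with norms at most $C$. The semigroup generated by $\epsilon\Delta-\bb\cdot\nabla$ is strongly continuous and contractive on $\mathcal M$. Duhamel's formula and Gronwall's inequality give a real solution $\zeta\in C([-1,2];\mathcal M)$ of $\cF'_u\zeta=y$, with $\zeta(-1)=0$ and $\|\zeta(t)\|_{\mathcal M}\le C'$.

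Extend $\zeta$ by zero in time. Let $\varrho_h$ be the product of $d+1$ one-dimensional mollifiers supported in $(-h,h)$, where $h\le1$, and put $z=\zeta*\varrho_h$. On $Q$,
\[
|\cF'_uz-y|\le|y*\varrho_h-y|+|c\,(\zeta*\varrho_h)-(c\zeta)*\varrho_h|\le C'h .
\]
For each time frequency $\theta_t$, the Fourier transform of $\zeta$ is a measure of mass at most $C'$ in the space frequency. Also $|\hat\varrho_h(\theta)|\le C(1+h|\theta|_\infty)^{-10}$, and so
\[
(1+\pi+|\theta|_1)^8|\hat\varrho_h(\theta)|\le C(d/h)^8(1+h|\theta_t|)^{-2}.
\]
Integration gives $\|z\|_{\cA^8}\le C'd^8h^{-9}$. Choose $h=\nu/(8C')$ and apply Lemma~\ref{lem:embed}.
\end{proof}
\end{document}
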